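# The Number of Projections Needed to Find the Minimum Norm Fixed Point of a Nonexpansive Mapping

Claude

*Autonomous unpublished manuscript*

Let $T$ be a nonexpansive self-mapping, with fixed points, of a closed convex subset $C$ of an infinite-dimensional Hilbert space. We study deterministic methods that approximate its minimum-norm fixed point using $k$ projections onto $C$ and $N\ge(2k)^8$ evaluations of $T$, which is undefined outside $C$. The best worst-case accuracy, measured by relative residual and relative excess of norm, has order $1/(kL)$, where $L=\min\{k,\ln N\}$, up to a factor $\ln(ek/L)$. In particular, the optimal order is $1/k^2$, and exponentially many evaluations are necessary and sufficient to reach it. For gradient steps that preserve $C$, polynomially many suffice.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $T:C\to C$ satisfies

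$$\|Tx-Ty\|\le\|x-y\|,\quad x,y\in C.\tag{1.1}$$

We assume that the fixed point set $\operatorname{Fix}(T)$ is nonempty and call $(C,T)$ a *problem*. The point to be computed is

$$x^\dagger=P_{\operatorname{Fix}(T)}0,\tag{1.2}$$

where $P_K$ denotes the metric projection onto $K$.

For an anchor $u\in C$, the implicit scheme of Browder [2] and the explicit scheme of Halpern [3] read

$$x_t=tu+(1-t)Tx_t,\qquad x_{n+1}=t_nu+(1-t_n)Tx_n.\tag{1.3}$$

With suitable parameters both converge to $P_{\operatorname{Fix}(T)}u$. So if $0\in C$, they find $x^\dagger$ without any projection. For the case $0\notin C$, Yang, Liou and Yao [1] proposed

$$x_{n+1}=\beta Tx_n+(1-\beta)P_C[(1-\alpha_n)x_n]\tag{1.4}$$

and proved its strong convergence to $x^\dagger$. Related schemes appear in [4, 5].

This remedy spends one projection on every evaluation of $T$. A relative residual $\eta$ requires order $1/\eta$ evaluations in the worst case [7], and Halpern's scheme attains that order [6]. Every method of the type (1.4) therefore needs at least order $1/\eta$ projections. Yet $P_C$ is a separate optimization problem and may cost much more than $T$. We ask how many projections the exclusion of the origin really forces.

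Call $x$ an *$\varepsilon$-solution* if

$$x\in C,\qquad\|x-Tx\|\le\varepsilon\|x^\dagger\|,\qquad\|x\|\le(1+\varepsilon)\|x^\dagger\|.\tag{1.5}$$

Such points converge strongly to $x^\dagger$ as $\varepsilon\to0$ (Lemma 2.2). A *$(k,N)$-method* is a deterministic procedure which learns about the problem only through

- at most $k$ *projections*: it submits $z\in H$ and receives $P_Cz$;
- at most $N$ *evaluations*: it submits $z\in H$ and receives $Tz$, or the reply "undefined" if $z\notin C$.

The calls and the output may depend on the earlier replies in any way. The method has *accuracy $\varepsilon$* if its output is an $\varepsilon$-solution for every problem. Let $\varepsilon(k,N)$ be the infimum of the accuracies of $(k,N)$-methods.

Our main result is that, for infinite-dimensional $H$ and $N\ge(2k)^8$,

$$\frac{2^{-12}}{kL\ln(ek/L)}\le\varepsilon(k,N)\le\frac{20}{kL},\qquad L=\min\{k,\ln N\}.\tag{1.6}$$

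Thus order $\varepsilon^{-1/2}$ projections are necessary and sufficient, but a method using so few needs $\exp(\Omega(\varepsilon^{-1/2}))$ evaluations. With polynomially many evaluations, $\varepsilon^{-1+o(1)}$ projections are needed. The bounds in (1.6) match up to constants when $L$ is comparable to $k$. Otherwise a logarithmic gap remains, which we do not close. Randomized methods are not covered.

Counting two kinds of operations separately is familiar in convex minimization through Lan's gradient sliding [8]. The closest work is that of Thekumparampil, Jain, Netrapalli and Oh [9]. They reduce the number of projections in nonsmooth minimization, but query the objective outside the constraint set and leave the lower bound on projections open. Garber [10] proves lower bounds for sparse projection oracles. We know of no earlier trade-off of the form (1.6).

Our outer iteration combines accelerated quadratic penalties [11] with gradient extrapolation and its analysis by optimistic online learning [12, 13]. Its correction term resembles that of Malitsky and Tam [14]. Acceleration normally needs a convex potential, which $I-T$ need not have. The new point in the upper bound is that a geometrically *increasing* Browder parameter can replace the potential. The lower bound uses the resisting oracle technique of Nemirovsky and Yudin [15], applied to a new mapping built from one pass of bubble sort.

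## 2. Preliminaries

For a nonempty closed convex set $K$ we have

$$\langle x-P_Kx,\,P_Kx-y\rangle\ge0,\quad x\in H,\ y\in K.\tag{2.1}$$

By (1.1), $I-T$ is monotone:

$$\langle(x-Tx)-(y-Ty),\,x-y\rangle\ge0,\quad x,y\in C.\tag{2.2}$$

We write $t^+=\max\{t,0\}$.

**Lemma 2.1** (Browder [2]). *For $u\in C$, the points $x_t$ in (1.3) converge in norm to $P_{\operatorname{Fix}(T)}u$ as $t\to0^+$.*

**Lemma 2.2.** *If $x_j$ is an $\varepsilon_j$-solution and $\varepsilon_j\to0$, then $x_j\to x^\dagger$ in norm.*

*Proof.* The sequence is bounded and $x_j-Tx_j\to0$. By the demiclosedness principle [16], each weak cluster point is a fixed point. Its norm is at most $\|x^\dagger\|$, so it equals $x^\dagger$. Hence $x_j\to x^\dagger$ weakly. Since $\limsup\|x_j\|\le\|x^\dagger\|$, the convergence is strong. □

The next lemma is the form of the resisting oracle argument that we need.

**Lemma 2.3.** *Let $H$ be infinite-dimensional and let $(C_0,T_0)$ be a problem in $\mathbb R^d$. Let $E_{i,n}$, $0\le i\le k$, $0\le n\le N$, be coordinate subspaces, increasing in each index, such that*

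$$P_{C_0}(E_{i,n})\subset E_{i+1,n}\ \ (i<k),\qquad T_0(C_0\cap E_{i,n})\subset E_{i,n+1}\ \ (n<N).\tag{2.3}$$

*For every $(k,N)$-method there is a linear isometry $U:\mathbb R^d\to H$ such that the output $\hat x$ on the problem $(C,T)=(UC_0,UT_0U^*)$ satisfies $U^*\hat x\in E_{k,N}$.*

*Proof.* We choose the orthonormal columns of $U$ while the method runs. Each new column is taken orthogonal to all points submitted so far. After $i$ projections and $n$ evaluations, exactly the columns belonging to $E_{i,n}$ will have been chosen.

Suppose that $z$ is now submitted. All later columns will be orthogonal to $z$, so $U^*z$ is already determined and lies in $E_{i,n}$.

For a projection, extend $U$ to $E_{i+1,n}$. By (2.3), this determines $P_Cz=UP_{C_0}U^*z$.

For an evaluation, extend $U$ to $E_{i,n+1}$. We have $z\in C$ exactly when $z=UU^*z$ and $U^*z\in C_0$, which is already decided. In that case (2.3) determines $Tz=UT_0U^*z$.

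When the method stops, choose the remaining columns orthogonal to $\hat x$ as well. All replies are correct for the resulting problem, and $U^*\hat x\in E_{k,N}$. □

## 3. Main Results

Our methods share one outer iteration. Put $B_n=n(n+1)/2$, fix $0\le\theta_1\le\theta_2\le\cdots<1$, and let $G_0=0$. For $n\ge1$, set

$$\hat a_n=\tfrac12(1-\theta_n)G_{n-1},\qquad v_n=P_C\Big[-\frac1{B_n}\Big(n\hat a_n+\sum_{i<n}ia_i\Big)\Big],\qquad w_n=\frac1{B_n}\sum_{i\le n}iv_i.\tag{3.1}$$

Then $w_n\in C$. From $w_n$ we compute a vector $g_n$, by a rule specified below that uses only $T$, and put

$$G_n=B_ng_n,\qquad a_n=\tfrac12(G_n-\theta_nG_{n-1}).\tag{3.2}$$

Each step uses one projection onto $C$. Terms carrying the factor $B_0=0$ are understood to vanish.

**Lemma 3.1.** *For any choice of the vectors $g_n$, let $Y_n=B_n(w_n-g_n-x^\dagger)$ and*

$$\Sigma_n=\sum_{i=1}^n\langle G_i-\theta_iG_{i-1},\,Y_i-Y_{i-1}\rangle.$$

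*Then*

$$B_n\|w_n\|^2+\tfrac12(1-\theta_n)\|G_n\|^2+\Sigma_n\le B_n\|x^\dagger\|^2.\tag{3.3}$$

*Proof.* Let $\Phi_n(v)=\sum_{i\le n}i\big(\frac12\|v\|^2+\langle a_i,v\rangle\big)$, with $\Phi_0=0$. The point $v_n$ minimizes the $B_n$-strongly convex function $\Phi_n-n\langle a_n-\hat a_n,\cdot\rangle$ over $C$. Also $a_n-\hat a_n=\frac12(G_n-G_{n-1})$ and $n^2\le2B_n$. For $v\in C$ we obtain

$$\Phi_n(v)-\Phi_n(v_n)\ge\frac{B_n}2\|v-v_n\|^2+n\langle a_n-\hat a_n,v-v_n\rangle\ge-\frac14\|G_n-G_{n-1}\|^2.$$

Consequently,

$$\min_C\Phi_n\ge\min_C\Phi_{n-1}+n\Big(\frac12\|v_n\|^2+\langle a_n,v_n\rangle\Big)-\frac14\|G_n-G_{n-1}\|^2.$$

Sum these inequalities, and use $\min_C\Phi_n\le\Phi_n(x^\dagger)$ and the convexity of $\|\cdot\|^2$. This gives

$$B_n\|w_n\|^2+\sum_{i\le n}\langle2a_i,\,i(v_i-x^\dagger)\rangle\le B_n\|x^\dagger\|^2+\frac12\sum_{i\le n}\|G_i-G_{i-1}\|^2.\tag{3.4}$$

Now $i(v_i-x^\dagger)=(Y_i-Y_{i-1})+(G_i-G_{i-1})$, and

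$$\langle2a_i,G_i-G_{i-1}\rangle=\frac{1-\theta_i}2\big(\|G_i\|^2-\|G_{i-1}\|^2\big)+\frac{1+\theta_i}2\|G_i-G_{i-1}\|^2.$$

Since $1-\theta_i$ is nonincreasing, the first terms on the right sum to at least $\frac12(1-\theta_n)\|G_n\|^2$. The second terms absorb the last sum in (3.4). □

We begin with an implicit method. It uses the limits $P_{\operatorname{Fix}(T)}w_n$ of Browder's scheme with the anchors $w_n\in C$. No projection onto $C$ enters these limits.

**Theorem 3.2.** *In (3.1)–(3.2), take $\theta_n=0$, $x_n=P_{\operatorname{Fix}(T)}w_n$ and $g_n=w_n-x_n$. Then*

$$\|x_n-x^\dagger\|^2\le\|x_n\|^2-\|x^\dagger\|^2\le\frac{4\|x^\dagger\|^2}{n(n+1)},\quad n\ge1.\tag{3.5}$$

*Proof.* Here $Y_i-Y_{i-1}=B_{i-1}(x_i-x_{i-1})+i(x_i-x^\dagger)$, so $\Sigma_n\ge0$ by (2.1). With $A=B_n/2$, Lemma 3.1 gives $\|w_n\|^2+A\|g_n\|^2\le\|x^\dagger\|^2$. By the Cauchy–Schwarz inequality,

$$\|x_n\|^2\le(\|w_n\|+\|g_n\|)^2\le(1+1/A)\|x^\dagger\|^2.$$

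The first inequality in (3.5) follows from $\langle x^\dagger,x_n-x^\dagger\rangle\ge0$. □

We now replace the limits by finitely many evaluations. Fix $k\ge1$, $0<\omega\le k$ and $0<\eta\le1$. For $1\le n\le k$, let

$$\lambda_n=\frac{2k}{\eta n}\,e^{\omega(k-n)/k},\qquad\theta_n=\frac{n-1}n\,e^{-\omega/k}.\tag{3.6}$$

Put $J_n=\lceil(1+\lambda_n)\ln(80k^4\lambda_n)\rceil$. At step $n$, compute

$$z_0=w_n,\qquad z_{j+1}=\frac{w_n+\lambda_nTz_j}{1+\lambda_n},\qquad x_n=z_{J_n},\qquad g_n=\lambda_n(x_n-Tx_n).\tag{3.7}$$

Thus $x_n$ approximates Browder's point with anchor $w_n$ and parameter $1/(1+\lambda_n)$, which increases with $n$.

**Theorem 3.3.** *The method (3.1), (3.2), (3.6), (3.7) uses $k$ projections and at most*

$$\frac{4k^2e^\omega}\eta\ln\frac{160k^5e^\omega}\eta\tag{3.8}$$

*evaluations, all at points of $C$. Its output $x_k\in C$ satisfies*

$$\|x_k-Tx_k\|\le\eta\|x^\dagger\|,\qquad\|x_k\|\le\Big(1+\frac5{k\omega}\Big)\|x^\dagger\|.\tag{3.9}$$

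*Proof.* All $z_j$ lie in $C$ by convexity. We have $2\le\lambda_n\le2ke^\omega/\eta$, and step $n$ uses $J_n+1\le2\lambda_n\ln(80k^4\lambda_n)$ evaluations. This proves (3.8).

*Step 1: the inner error.* Put $e_n=w_n-x_n-g_n$ and $\sigma=1/(16k^4)$. Then $e_n=(1+\lambda_n)(z_{J_n+1}-z_{J_n})$. The inner iteration contracts by the factor $\lambda_n/(1+\lambda_n)$, so

$$\|e_n\|\le\Big(\frac{\lambda_n}{1+\lambda_n}\Big)^{J_n}\lambda_n\|w_n-Tw_n\|\le\frac{\|w_n-Tw_n\|}{80k^4}.$$

Moreover,

$$\|w_n-Tw_n\|\le\|x_n-Tx_n\|+2\|w_n-x_n\|\le\tfrac52(\|g_n\|+\|e_n\|).$$

Hence $\|e_n\|\le\frac\sigma2(\|g_n\|+\|e_n\|)$, which implies

$$\|e_n\|\le\sigma\|g_n\|.\tag{3.10}$$

*Step 2: the use of monotonicity.* Write

$$d_i=x_i-Tx_i,\qquad X_i=B_i(x_i-x^\dagger),\qquad\rho_i=\langle d_i,x_i-x^\dagger\rangle.$$

By (2.2), $\rho_i\ge0$. Since $\lambda_i=\theta_i\lambda_{i-1}$ for $i\ge2$, we have $G_i-\theta_iG_{i-1}=\lambda_i(B_id_i-B_{i-1}d_{i-1})$. Expanding the inner product gives

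$$\begin{aligned}\langle G_i-\theta_iG_{i-1},X_i-X_{i-1}\rangle={}&\lambda_iB_iB_{i-1}\langle d_i-d_{i-1},x_i-x_{i-1}\rangle\\&+i\lambda_i(B_i\rho_i-B_{i-1}\rho_{i-1}).\end{aligned}$$

The first term is nonnegative by (2.2). As $i\lambda_i$ is decreasing, summation by parts yields

$$\sum_{i\le n}\langle G_i-\theta_iG_{i-1},X_i-X_{i-1}\rangle\ge0,\quad n\le k.\tag{3.11}$$

*Step 3: conclusion.* Let $\Gamma=\max_{i\le k}\|G_i\|$. We have $Y_i=X_i+B_ie_i$, and $\|B_ie_i\|\le\sigma\Gamma$ by (3.10). Therefore (3.11) gives

$$\Sigma_n\ge-4\sigma k\Gamma^2=-\frac{\Gamma^2}{4k^3},\quad n\le k.$$

Apply (3.3) at an index where $\|G_n\|=\Gamma$. Since $1-\theta_n\ge1/k$, we get $\Gamma^2\le4kB_k\|x^\dagger\|^2$. Applying (3.3) again with $n=k$, we find

$$\|w_k\|^2+A\|g_k\|^2\le(1+k^{-2})\|x^\dagger\|^2,\qquad A=\tfrac12(1-\theta_k)B_k.\tag{3.12}$$

From $1-\theta_k\ge\max\{1/k,(1-e^{-1})\omega/k\}$ we obtain $A\ge\max\{1/2,k\omega/7\}$. In particular $\|g_k\|\le2\|x^\dagger\|$. Since $\lambda_k=2/\eta$, this is the residual bound in (3.9).

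Finally, $\|x_k\|\le\|w_k\|+(1+\sigma)\|g_k\|$ and $(1+\sigma)^2\le8/7$. By (3.12) and the Cauchy–Schwarz inequality,

$$\|x_k\|\le\Big(1+\frac8{k\omega}\Big)^{1/2}\Big(1+\frac1{k^2}\Big)^{1/2}\|x^\dagger\|\le\Big(1+\frac5{k\omega}\Big)\|x^\dagger\|.\qquad\square$$

The next theorem shows that the exponential factor in (3.8) cannot be replaced by a polynomial one.

**Theorem 3.4.** *Let $k\ge1$, $N\ge3$ and $L=\min\{k,\ln N\}$.*

(i) *If $N\ge(2k)^8$, some $(k,N)$-method has accuracy $20/(kL)$.*

(ii) *If $H$ is infinite-dimensional and a $(k,N)$-method has accuracy $\varepsilon$, then*

$$\varepsilon\ge\frac{2^{-12}}{kL\ln(ek/L)}.\tag{3.13}$$

*Proof.* For (i), use Theorem 3.3 with $\eta=k^{-2}$ and $\omega=L/4$. We have $e^\omega\le N^{1/4}$, $16k^4\le N^{1/2}$ and $160k^7\le N$. Hence (3.8) is at most $\frac5{16}N^{3/4}\ln N\le N$.

For (ii), let $r$ be the least positive integer with $2kr\le2^rL$. If $L=k$, then $r=1$. In general, the inequality $2^{j-1}/j\ge(3/2)^{j-3}$ for $j\ge3$ shows that $r\le4\ln(ek/L)$. Put

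$$m=2kr,\qquad s=\frac1{4\sqrt L},\qquad h=\frac{s^2}{16m}=\frac1{512kLr}.\tag{3.14}$$

It suffices to prove $\varepsilon\ge h/2$. We construct a problem with $m$ essential coordinates, of which a method can uncover at most $r$ per projection.

*Step 1: a nonexpansive mapping of a box.* Let

$$Q=\{x=(1+\xi,y_1,\dots,y_m):0\le\xi\le4h,\ 0\le sy_j\le4h\text{ for all }j\}.$$

Its squared diameter is $16h^2+h\le1$. Let $\mu$ be the probability measure on $[0,h]$ with $\mu([0,t])=e^{L(t/h-1)}$ for $0\le t\le h$, and set

$$\psi(t)=\int(t-c)^+\,d\mu(c).$$

The function $\psi$ is convex and nondecreasing, and is positive exactly for $t>0$. With $\psi'$ denoting its right derivative,

$$t-h\le\psi(t)\le t^+,\qquad\psi'(t)\le\frac Lh\psi(t)+e^{-L}.\tag{3.15}$$

Indeed, the last inequality is an equality on $[0,h]$, while $\psi'=0$ to the left of this interval and $\psi'=1$ to its right.

For $u\in\mathbb R^m$, define $R_0=0$, $R_j=\max_{i\le j}\psi(u_i)$ and $b_j=R_j-R_{j-1}$. For $x\in Q$, evaluate these quantities at

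$$u_j=(4-j/m)h-\xi-sy_j,$$

and put

$$Sx=(1+\xi+R_m,\ y+sb).\tag{3.16}$$

Since $0\le R_m\le4h-\xi$, $0\le b_j\le4h-sy_j$ and $s\le1$, we have $S(Q)\subset Q$.

We show that $S$ is nonexpansive. Let $R_j^c$ and $b_j^c$ be defined as above with $(t-c)^+$ in place of $\psi(t)$. All these functions of $t$ are nondecreasing, so $R_j=\int R_j^c\,d\mu(c)$.

Run through the list $(c,u_1,\dots,u_m)$ from left to right, replacing each adjacent pair by its minimum and maximum. The running maximum after $j$ steps is $c+R_j^c$, so the final list is

$$(u_1-b_1^c,\dots,u_m-b_m^c,\ c+R_m^c).$$

Each replacement folds Euclidean space along a hyperplane and is nonexpansive. Averaging over $c$, we see that $u\mapsto(u-b,R_m)$ is nonexpansive. Writing $\Delta$ for the difference of the values at two points, this means

$$\|\Delta b\|^2+(\Delta R_m)^2\le2\langle\Delta b,\Delta u\rangle.$$

As $\sum_jb_j=R_m$, we have $\langle\Delta b,\Delta u\rangle=-\Delta\xi\,\Delta R_m-s\langle\Delta b,\Delta y\rangle$. Therefore

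$$\|\Delta(Sx)\|^2=\|\Delta x\|^2-2\langle\Delta b,\Delta u\rangle+(\Delta R_m)^2+s^2\|\Delta b\|^2\le\|\Delta x\|^2.$$

The fixed points of $S$ are the points of $Q$ where all $u_j\le0$. One of them is the point $p$ with $\xi=0$ and $sy_j=(4-j/m)h$. It satisfies

$$\|p\|^2\le1+16mh^2/s^2=1+h.\tag{3.17}$$

*Step 2: evaluations reach few new coordinates.* Convexity of $\psi$ and (3.15) give, for $j\ge2$,

$$b_j\le\psi'(u_j)(u_j-u_{j-1})^+\le\Big(\frac LhR_m+e^{-L}\Big)\Big(sy_{j-1}-\frac hm\Big)^+.\tag{3.18}$$

For $0\le n\le N+1$ and $x\in Q$, put

$$\tau_n(x)=\frac\xi{8h}+\frac n{2(N+1)}\in[0,1].$$

For $0\le a\le m-r$, let $K(a,n)$ be the nonempty closed convex set of all $x\in Q$ such that

$$sy_{a+j}\le2^{-j}\frac hL\,\tau_n(x)\ \ (1\le j\le r),\qquad y_j=0\ \ (j>a+r).\tag{3.19}$$

We claim that

$$S(K(a,n))\subset K(a,n+1),\quad0\le n\le N.\tag{3.20}$$

Take $x\in K(a,n)$ and put

$$\delta=\tau_{n+1}(Sx)-\tau_n(x)=\frac{R_m}{8h}+\frac1{2(N+1)}.$$

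The mapping $S$ increases $sy_j$ by $s^2b_j$. For the first constraint in (3.19),

$$s^2b_{a+1}\le s^2R_m=\frac h{2L}\cdot\frac{R_m}{8h}\le\frac h{2L}\,\delta.\tag{3.21}$$

If $2\le j\le r$, then $r\ge2$, so $L=\ln N$ and $LR_m/h+e^{-L}\le8L\delta$. By (3.18),

$$s^2b_{a+j}\le\frac1{16L}\cdot8L\delta\cdot2^{-(j-1)}\frac hL=2^{-j}\frac hL\,\delta.$$

If $j>a+r$, then $sy_{j-1}\le2^{-r}h/L\le h/m$, so $b_j=0$ by (3.18). This proves (3.20).

*Step 3: confining the evaluations.* We add coordinates which prevent a method from evaluating $S$ outside these sets. Let $D=k(N+1)$ and define $K_0,\dots,K_{D-1}$ by

$$K_{i(N+1)+n}=K(ir,n),\quad0\le i<k,\ 0\le n\le N.$$

We have $S(K_t)\subset K_{t+1}$ for $t<D-1$. This follows from (3.20) and, at the end of a block, from $K(ir,N+1)\subset K((i+1)r,0)$. With $\kappa=h/(2\sqrt D)$, let

$$\begin{aligned}C_0&=\{(x,\zeta)\in Q\times\mathbb R^D:\ \kappa\operatorname{dist}(x,K_t)\le\zeta_t\le\kappa,\ 0\le t<D\},\\T_0(x,\zeta)&=(Sx,\ \kappa,\zeta_0,\dots,\zeta_{D-2}).\end{aligned}\tag{3.22}$$

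The set $C_0$ is compact and convex, and $T_0$ is nonexpansive. It maps $C_0$ into itself because $\operatorname{diam}Q\le1$ and $\operatorname{dist}(Sx,K_{t+1})\le\operatorname{dist}(x,K_t)$. The point $(p,\kappa,\dots,\kappa)$ is fixed. By (3.17), the minimum-norm fixed point satisfies

$$\|x^\dagger\|\le1+h/2.\tag{3.23}$$

Let $E_{0,n}=\{0\}$. For $1\le i\le k$, let $E_{i,n}$ be the coordinate subspace given by

$$y_j=0\ \ (j>ir),\qquad\zeta_t=0\ \ \big(t\ge(i-1)(N+1)+n\big).$$

We verify (2.3), beginning with evaluations. The set $C_0\cap E_{0,n}$ is empty. If $i\ge1$, $n<N$ and $(x,\zeta)\in C_0\cap E_{i,n}$, then (3.22) forces $x\in K((i-1)r,n)$. By (3.20), $T_0(x,\zeta)\in E_{i,n+1}$.

For projections, fix $0\le i<k$ and let $V$ be the coordinate subspace given by

$$y_j=0\ \ (j>ir),\qquad\zeta_t=0\ \ \big(t\ge i(N+1)\big).$$

Then $E_{i,n}\subset V\subset E_{i+1,n}$. Let $\pi x$ be obtained from $x$ by setting $y_j=0$ for $j>ir$. The mapping $\pi$ is nonexpansive and preserves $Q$ and every $K_t$. Hence $\operatorname{dist}(\pi x,K_t)\le\operatorname{dist}(x,K_t)$. Moreover, $\pi(Q)\subset K_t$ for $t\ge i(N+1)$.

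It follows that $P_V(C_0)\subset C_0$. For $z\in V$, the point $P_VP_{C_0}z$ thus lies in $C_0$ and is at least as close to $z$ as $P_{C_0}z$ is. The two points coincide, so $P_{C_0}z\in V$. This proves (2.3).

*Step 4: conclusion.* Take the problem supplied by Lemma 2.3. The output $\hat x$ is an $\varepsilon$-solution, so $\hat x=U(x,\zeta)$ with $(x,\zeta)\in C_0\cap E_{k,N}$. Since $m>kr$, we have $y_m=0$. By (3.15),

$$\|\hat x-T\hat x\|\ge R_m\ge\psi(3h-\xi)\ge2h-\xi,\qquad\|\hat x\|\ge1+\xi.$$

Adding these inequalities and using (1.5) and (3.23), we get

$$1+2h\le(1+2\varepsilon)(1+h/2).$$

Hence $\varepsilon\ge h/2$, as required. □

The same construction shows that the rate $O(1/n)$ for the distance in Theorem 3.2 is optimal, even if each Browder limit is obtained by a single evaluation.

**Theorem 3.5.** *Let $H$ be infinite-dimensional and $k\ge1$. For every $N$ and every $(k,N)$-method there is a problem with $T=P_{\operatorname{Fix}(T)}|_C$ and $x^\dagger\ne0$ on which the output $\hat x$ satisfies*

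$$\|\hat x-x^\dagger\|\ge\frac{\|x^\dagger\|}{64k}.\tag{3.24}$$

*Proof.* Use Step 1 of the preceding proof with $L=k$ and $r=1$. Then $m=2k$ and $h=1/(512k^2)$, and

$$K(a,0)=\{x\in Q:sy_{a+1}\le s^2\xi,\ y_j=0\text{ for }j>a+1\}.$$

This set is invariant under $S$, by $b_{a+1}\le R_m$ and (3.18). Browder's curve with an anchor in $K(a,0)$ therefore stays in that set. By Lemma 2.1, $K(a,0)$ is also invariant under $P_{\operatorname{Fix}(S)}$.

Repeat Step 3 with $K_{i(N+1)+n}=K(i,0)$ and

$$T_0(x,\zeta)=(P_{\operatorname{Fix}(S)}x,\zeta).$$

The invariance gives $T_0(C_0)\subset C_0$, and (2.3) and (3.23) hold as before. The point $T_0(x,\zeta)$ is the nearest point of $\operatorname{Fix}(S)\times\mathbb R^D$ and belongs to $C_0$. Hence $T_0=P_{\operatorname{Fix}(T_0)}$ on $C_0$.

By (3.23), the minimum-norm fixed point has $\xi\le h/2$, and so $sy_j\ge5h/2$ for all $j$. On the problem supplied by Lemma 2.3, the coordinates $y_{k+1},\dots,y_{2k}$ of $U^*\hat x$ vanish. Thus

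$$\|\hat x-x^\dagger\|\ge\sqrt k\,\frac{5h}{2s}=\frac{10}{512k}.$$

Since $1\le\|x^\dagger\|\le5/4$, this proves (3.24). □

## 4. Applications

We first express Theorem 3.4 in terms of a prescribed accuracy. Let $N(\varepsilon,k)$ be the least $N$ for which some $(k,N)$-method has accuracy $\varepsilon$, with the value $\infty$ if there is none.

**Corollary 4.1.** *Let $H$ be infinite-dimensional. The following hold as $\varepsilon\to0^+$.*

(i) *If $1\le k<\varepsilon^{-1/2}/64$, then $N(\varepsilon,k)=\infty$.*

(ii) *If $k=\lceil c\,\varepsilon^{-1/2}\rceil$ with fixed $c\ge5$, then $\ln N(\varepsilon,k)=\Theta(\varepsilon^{-1/2})$.*

(iii) *If $k=\lceil\varepsilon^{-a}\rceil$ with fixed $1/2<a<1$, then $\ln N(\varepsilon,k)=\varepsilon^{a-1+o(1)}$.*

(iv) *A number of evaluations polynomial in $1/\varepsilon$ requires $k=\Omega\big(\varepsilon^{-1}/\ln^2(1/\varepsilon)\big)$, and can be achieved with $k=O\big(\varepsilon^{-1}/\ln(1/\varepsilon)\big)$.*

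*Proof.* We may assume $N\ge3$. Write (3.13) as

$$\frac Lk\ln\frac{ek}L\ge\frac{2^{-12}}{k^2\varepsilon}.$$

The left side is at most $1$ and tends to $0$ with $L/k$. This gives (i) and the lower bound in (ii). The lower bounds in (iii) and (iv) follow from

$$k\ln(ek)\ln N\ge2^{-12}/\varepsilon.$$

For the upper bounds in (ii), (iii) and (iv), apply Theorem 3.4(i) with $N=\lceil e^k\rceil$, $N=\lceil\exp(20\varepsilon^{a-1})\rceil$ and $N=(2k)^8$, respectively. □

The explicit method also recovers the strong convergence proved in [1], with a number of projections that does not depend on how fast the residuals are required to decrease.

**Corollary 4.2.** *Let $\eta_j\in(0,1]$ tend to $0$. Let $\hat x_j$ be the output of Theorem 3.3 with $k=2^j$, $\omega=1$ and $\eta=\eta_j$. Then $\hat x_j\to x^\dagger$ in norm and $\|\hat x_j-T\hat x_j\|\le\eta_j\|x^\dagger\|$. Computing $\hat x_1,\dots,\hat x_j$ takes fewer than $2^{j+1}$ projections.*

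*Proof.* Combine (3.9) with Lemma 2.2. □

Finally, consider the problem

$$\min_{x\in C}\varphi(x),\tag{4.1}$$

where $\varphi:H\to\mathbb R$ is convex with $\ell$-Lipschitz gradient. For $0<\gamma\le2/\ell$, the mapping $T=I-\gamma\nabla\varphi$ is nonexpansive. Suppose that $T(C)\subset C$. This is a real restriction: without it one must iterate $P_CT$, and each evaluation contains a projection. Under this assumption $T=P_CT$ on $C$, so the fixed points of $T|_C$ are the solutions of (4.1). For these mappings the exponential cost disappears.

**Theorem 4.3.** *Assume that $T=I-\gamma\nabla\varphi$ is as above, that $T(C)\subset C$, and that (4.1) has a solution. Let $x^\dagger$ be its minimum-norm solution, $k\ge1$ and $0<\eta\le1$. Run (3.1), (3.2) and (3.7) with*

$$\theta_n=0,\qquad\lambda_n=\frac{2B_k}{\eta B_n}.$$

*After $k$ projections and at most $4k^3\eta^{-1}\ln(160k^6/\eta)$ gradient evaluations, all at points of $C$, we have $x_k\in C$ and*

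$$\gamma\|\nabla\varphi(x_k)\|\le\eta\|x^\dagger\|,\qquad\|x_k\|\le\Big(1+\frac5{k^2}\Big)\|x^\dagger\|.\tag{4.2}$$

*Proof.* We follow the proof of Theorem 3.3. Since $2\le\lambda_n\le2k^2/\eta$, the count of evaluations follows in the same way, and Step 1 is unchanged.

Put $f_i=\varphi(x_i)-\varphi(x^\dagger)\ge0$. As $X_i-X_{i-1}=B_{i-1}(x_i-x_{i-1})+i(x_i-x^\dagger)$, convexity gives

$$\langle\nabla\varphi(x_i),X_i-X_{i-1}\rangle\ge B_{i-1}(f_i-f_{i-1})+if_i=B_if_i-B_{i-1}f_{i-1}.$$

Here $G_i=(2\gamma B_k/\eta)\nabla\varphi(x_i)$, so summation proves (3.11). Step 3 now applies with $\omega=k$. □

For $\varphi(x)=\frac12\|Ax-b\|^2$ with $A$ bounded and linear, $x^\dagger$ is the value $A_C^\dagger(b)$ of the constrained pseudoinverse considered in [1]. When this value exists and the Landweber step $x\mapsto x-\gamma A^*(Ax-b)$, $0<\gamma\le2/\|A\|^2$, preserves $C$, the bounds (4.2) hold without any closed range assumption or source condition.
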